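# On the Number of Maximally Specific Hypotheses for Self Recursion and its Contrast with Mutual Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furukawa and Ozaki proposed to repair inverse entailment by replacing the single most specific hypothesis with a set of maximally specific hypotheses (MaxSHs). Their algorithm tries exponentially many candidates. We determine how many clauses any sound and complete method needs when the target predicate is unary and the background knowledge consists of function-free ground facts. The example is a term of size $n$ over a fixed finite signature containing a binary function symbol and two constants. The worst-case number of clauses is: 1. $\Theta(n/\log n)$ for hypotheses with one recursive call; 2. $\Theta(n\log n)$ for two calls; 3. $\Theta(n^{r/2})$ for any fixed number $r\ge3$ of calls; and 4. $2^{\Theta(\sqrt n)}$ for arbitrary definite clauses, where the exponent is $(1+o(1))\sqrt{n/2}$ if no function symbol has more than two arguments. One algorithm attains all four bounds. In contrast, with a fixed background program containing rules, linear mutual recursion can require $2^{2^{\Omega(n)}}$ clauses when proof length and variable depth are unrestricted. All the bounds are unconditional.

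## 1 Introduction

Inverse entailment, introduced by Muggleton [9], confines the search for a hypothesis to the clauses that subsume one bottom clause. Yamamoto [14] showed that it finds exactly the clauses that subsume the example relative to the background knowledge. A clause that must be used several times in a proof may therefore be missed. Muggleton [10] and Furukawa [4] responded by enlarging the bottom clause.

Furukawa and Ozaki [5] asked instead for a *set* of sound clauses such that every sound hypothesis subsumes one of them. Their algorithm *AIELMR* enumerates ground terms up to a size bound, forms a least generalization for each choice, and tests it. They handle self recursion by translating it to mutual recursion, and they add further unknown terms for each further recursive call. This raises the question of how much of the enumeration is necessary.

Without recursion one clause suffices; for the corresponding fact about conjunctive queries, see ten Cate et al. [12]. Lapointe and Matwin [7], Aha et al. [1] and Idestam-Almquist [6] obtained recursive clauses from repetitions in the terms of the examples. Cohen's forced simulation [2] guesses the recursive literals and then generalizes over the subgoals that they generate. Applied to a term with $n$ positions, this idea gives $O(n^r)$ candidates for $r$ calls, and $2^{O(n)}$ when $r$ is unrestricted. We know of no better upper bound in our setting, and of no earlier lower bound on the size of the MaxSHs.

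In this paper we find the exact orders for a unary target predicate and an example of size $n$. In the first four rows below, the background knowledge is any finite set of function-free ground facts. In the last, it is a fixed program whose least model is function-free and which has no rule with the target predicate in its head.

| Hypotheses | Clauses needed in the worst case |
|---|---|
| self recursive, one call | $\Theta(n/\log n)$ |
| self recursive, two calls | $\Theta(n\log n)$ |
| self recursive, $r\ge3$ calls | $\Theta(n^{r/2})$ |
| self recursive, unrestricted | $2^{\Theta(\sqrt n)}$ |
| mutually recursive, linear | $2^{2^{\Theta(n)}}$ |

Thus the exponent obtained by guessing the calls can be halved for every $r\ge2$, and cannot be reduced further. The first four lower bounds already hold for the single background fact $p(a)$. Our examples also show that the rule proposed in [5] for limiting the number of recursive calls loses sound hypotheses.

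## 2 Preliminaries

We use standard facts about definite programs and their least Herbrand models [8].

**Logical setting**

We fix a finite set of function symbols containing a binary symbol $f$ and constants $a,b$. The size of a term is its number of symbol occurrences. We abbreviate $f(s_1,f(s_2,\dots f(s_{k-1},s_k)\dots))$ to $\langle s_1,\dots,s_k\rangle$. An atom is **flat** if all its arguments are variables or constants.

A learning problem consists of a finite definite program $B$ and an example $E=p(t)$, where $t$ is a compound ground term and $B\not\models E$. A **hypothesis** is any definite clause with head predicate $p$. A hypothesis $H$ is **sound** if $B\wedge H\models E$. It **subsumes** $C$ if $H\theta\subseteq C$ for some substitution $\theta$. In that case $H\models C$, so a hypothesis that subsumes a sound one is sound.

By Plotkin [11], every finite nonempty set of hypotheses has a least generalization (lgg). This is a hypothesis that subsumes all of them and is subsumed by every clause that does so.

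**Definition 1.** *A set $\mathcal S$ of sound hypotheses is **complete** for a class of hypotheses if every sound member of the class subsumes a member of $\mathcal S$. It is a **MaxSHs** if it is finite, it is complete for all hypotheses, and none of its members subsumes another.*

This is the notion of [5], read up to equivalence under subsumption. Indeed, if a member $C$ of a MaxSHs subsumes a sound $C'$, then $C'$ subsumes some member, which must be $C$. Hence every set that is complete for all hypotheses contains an equivalent of $C$, and a MaxSHs is a smallest such set.

**Definition 2.** *A learning problem is **flat** if $B$ is a set of flat ground atoms. A **call** of a hypothesis is a body literal $p(X)$ in which $X$ is a variable of the head. For $r\in\{1,2,\dots,\infty\}$, let $\mu_r(B,E)$ be the least size of a set that is complete for the hypotheses with at most $r$ calls. Let $M_r(n)$ be the maximum of $\mu_r(B,p(t))$ over flat problems in which $t$ has size at most $n$.*

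The members of the complete set may have any number of calls. Hypotheses may contain arbitrary further literals and local variables. Constants in asymptotic notation depend only on $r$ and the function symbols, except in Section 5, where they also depend on $B$.

**Definition 3.** *A **letter** is a pair $(g,i)$ of a function symbol and one of its argument numbers. The **path** of a position in a term is the word of letters read from the root to that position. We write $T$ for the set of paths of $t$, call its members **nodes**, and write $t|_x$ for the subterm at $x$. A node is a **leaf** if its subterm is a constant, and is **inner** otherwise.*

We write $n=|T|$ and let $\ell$ be the number of leaves. We write $x\preceq y$ if $x$ is a prefix of $y$, and $\lambda(x)$ for the number of nodes $z\succeq x$.

Let $W$ be a prefix-free set of nonempty words. Each word of $W^*$ has a unique decomposition into words of $W$, which we call its **parts**. Moreover:

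$(*)$ If $x,y\in W^*$ and $x\preceq y$, then the decomposition of $x$ is an initial segment of that of $y$.

## 3 Call Sets

In this section and the next, all problems are flat unless stated otherwise. We first reduce the study of hypotheses to that of certain sets of paths.

**Definition 4.** *Let $W$ be a prefix-free set of nonempty words. An **occurrence** of $W$ is an inner node belonging to $W^*$. We say that $W$ is a **call set** if $ow\in T$ for every occurrence $o$ and every $w\in W$. A call set is **reduced** if each of its words is a part of some occurrence.*

The empty word is always an occurrence, so $W\subseteq T$. Subsets of call sets are call sets. Deleting the words that are parts of no occurrence gives a reduced call set with the same occurrences.

**Lemma 1.** *Let $H$ be a sound hypothesis with head $p(u)$, where $u$ is compound.*

1. *All body atoms of $H$ are flat.*
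2. *Let $W$ be a set of paths of $u$, each leading to the variable of a call. Then $W$ is a call set, and $B\wedge H\models p(t|_x)$ for every $x\in W^*\cap T$. If such an $x$ is a leaf, then $p(t|_x)\in B$.*

**Proof** Let $M$ be the least model of $B\wedge H$. Since $M\ne B$, some ground substitution $\theta_0$ maps the body of $H$ into $B$. This proves 1. Every atom of $M\setminus B$ is an instance of $p(u)$, so the flat atoms of $M$ belong to $B$.

The words of $W$ are nonempty and prefix-free because they lead to variables of $u$. Suppose that $o$ is inner and $p(t|_o)\in M$, as holds for the empty word. Then there is a ground substitution $\theta_o$ that maps $u$ to $t|_o$ and maps the body into $M$. If $w\in W$ leads to $X$, then $ow\in T$ and $p(t|_{ow})=p(X\theta_o)\in M$. Statement 2 follows by induction on the number of parts. □

The next clause generalizes all the subgoals generated by a choice of calls, as in forced simulation [2].

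**Definition 5.** *Let $W$ be a call set. For an occurrence $o$, let $D_o$ be the ground clause with head $p(t|_o)$ whose body consists of $B$ and the atoms $p(t|_{o'})$ for all occurrences $o'$ properly extending $o$. Let $C(W)$ be the lgg of the clauses $D_o$.*

The clause $C(W)$ depends only on the occurrences of $W$. In particular, $C(\emptyset)$ is $E\leftarrow B$.

**Lemma 2.** *Every $C(W)$ is sound. Every sound hypothesis with at most $r$ calls subsumes $C(W)$ for some reduced call set $W$ with $|W|\le r$.*

**Proof**

[Soundness] The clause $C(W)$ entails every $D_o$. Applying these clauses in order of decreasing length of $o$ derives $E$ from $B$.

[Completeness] Let $H$ be sound, with head $p(u)$. As before, some $\theta_0$ maps its body into $B$. Since $t$ is an instance of $u$, the term $u$ is a variable or is compound.

Suppose that $u$ is a variable $X$. Consider the instance of $H$ that first derives $E$ in bottom-up evaluation. It maps $X$ to $t$. The body of $H$ is flat, and so are all derivable atoms with predicates other than $p$. Hence $X$ could occur in the body only in $p(X)$, which would require $E$ to have been derived already. Thus $X$ does not occur in the body, and $H$ subsumes $C(\emptyset)$.

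Suppose that $u$ is compound. Let $W$ contain one path for each call. For an occurrence $o$, take $\theta_o$ from the proof of Lemma 1. If $Y\theta_o$ is compound, then $Y$ occurs in the body only in $p(Y)$. For each such $Y$ that is not in the head, change its value to $Y\theta_0$. The resulting substitution maps every body atom either into $B$ or to $p(t|_{ow})$ for an occurrence $ow$ with $w\in W$. So $H$ subsumes every $D_o$, and hence $C(W)$. Finally, reduce $W$. □

For upper bounds it is therefore enough to count reduced call sets. The key observation is that a deepest occurrence can be decomposed into its parts without knowing $W$.

**Definition 6.** *For an inner node $v$, let $K_v=\{w : vw\text{ is a leaf}\}$. This is a prefix-free set of nonempty words. An occurrence $v$ of $W$ is **terminal** if $W\subseteq K_v$.*

*For distinct $w,w'\in K_v$, write $w\to w'$ if $uww$ and $uww'$ are nodes for some $u\in K_v^*$. The graph $G_v$ has vertex set $K_v$, and it joins $w$ and $w'$ if both $w\to w'$ and $w'\to w$.*

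**Lemma 3.**

1. *Let $W$ be a reduced call set. Every occurrence is a prefix of a terminal occurrence. If $v$ is terminal, then the set $A(v)$ of its parts depends only on $v$ and $T$, and $W$ is a clique of $G_v$.*
2. *For every inner node $v$, the graph $G_v$ has at most $\ell\,2^{\sqrt\ell}$ nonempty cliques. For each $s\ge2$, it has at most $n^{s/2}$ cliques of size $s$.*

**Proof**

[Terminal occurrences] A longest occurrence extending a given one is terminal. If $v$ is terminal, its decomposition over $W$ is its unique decomposition over $K_v$. Since $W$ is reduced, each $w\in W$ is the last part of some occurrence $uw$. Then $uwW\subseteq T$, so $w\to w'$ for every other $w'\in W$.

[Cliques] Regard $T\cap K_v^*$ as a tree in which the children of $x$ are the nodes $xw$ with $w\in K_v$. By $(*)$, its childless members are pairwise incomparable under $\preceq$. There are thus at most $\ell$ of them. If $c(x)$ is the number of children of $x$, it follows that
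$$\sum_{x:\ c(x)>0}(c(x)-1)<\ell .$$
A node $x=uw$ determines its last part $w$, and it witnesses at most $c(x)-1$ relations $w\to w'$. So $G_v$ has fewer than $\ell/2$ edges.

We finish with the standard degeneracy argument (see Wood [13]). A subgraph of minimum degree $\delta$ has at least $\delta(\delta+1)/2$ edges, so $\delta\le\sqrt\ell$. Repeatedly deleting a vertex of minimum degree orders the vertices so that each has at most $\sqrt\ell$ later neighbours. A nonempty clique consists of its first vertex and some later neighbours of that vertex. Since $|K_v|\le\ell$, this gives the first bound. A clique of size $s\ge2$ is specified by the edge joining its first two vertices and by $s-2$ later neighbours of the first. This gives the second bound. □

For lower bounds we need families of sound hypotheses no two of which subsume the same sound clause.

**Lemma 4.** *Let $H_1$ and $H_2$ have compound head arguments, and let both subsume a sound hypothesis $C$. Let $W$ be a set of inner nodes, each of which is the path of the variable of a call in $H_1$ or $H_2$. Then statement 2 of Lemma 1 holds for $C$ and $W$.*

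**Proof** The head argument of $C$ is compound and has $t$ as an instance. Let $H_i\theta\subseteq C$, and let $w\in W$ lead to the variable of a call $p(X)$ of $H_i$. Then $X\theta$ is at path $w$ in the head argument of $C$, and $p(X\theta)$ is in the body of $C$. This atom is flat by Lemma 1. Since $t|_w$ is compound, $X\theta$ is not a constant. Hence $p(X\theta)$ is a call of $C$. □

**Lemma 5.** *Let $P$ be a finite nonempty prefix-free set of nonempty words over $\{0,1,2,3\}$, with $N$ prefixes in all. Let $\mathcal W$ be a family of nonempty sets, each consisting of at most $r$ nonempty words. Suppose that*

1. *$xy\in P$ whenever $x,y\in W$ and $W\in\mathcal W$, and*
2. *for distinct $W,W'\in\mathcal W$, there are $x,y\in W\cup W'$ such that $xy$ is not a prefix of a word of $P$.*

*Then $\mu_r(\{p(a)\},p(t))\ge|\mathcal W|$ for some $t$ of size at most $4N+1$.*

**Proof** Encode the four symbols by the four words of length two over $\{(f,1),(f,2)\}$, and identify words with their codes. Let $t$ have $f$ at every proper prefix of a coded word of $P$, the constant $a$ at the words of $P$, and $b$ at all remaining leaves. It has at most $2N$ inner nodes.

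By condition 1, each $W\in\mathcal W$ is prefix-free and consists of inner nodes. Let $u_W$ have $f$ at the proper prefixes of the coded words of $W$, and distinct variables at its leaves. Let $X_w$ be the variable at $w$, and put
$$H_W=\ p(u_W)\leftarrow\bigwedge_{w\in W}p(X_w).$$
By condition 1, this clause derives $p(t|_x)$ from $p(a)$ for each $x\in W$. It then derives $p(t)$, so it is sound.

Suppose that $H_W$ and $H_{W'}$ subsume the same sound clause. By Lemma 4, for all $x,y\in W\cup W'$ the word $xy$ is an inner node or a leaf labelled $a$. It is therefore a prefix of a word of $P$, and condition 2 gives $W=W'$. □

## 4 A Complete Algorithm and its Optimality

We call the following algorithm **Inverse Entailment by Call Sets, IECS**. It takes a flat problem and a bound $r\le\infty$.

**Algorithm** *IECS*

1. Let $\mathcal W_0=\{\emptyset\}$.
2. For $s=1,\dots,\min(r,n)$, form all sets obtained by adding one new node to a member of $\mathcal W_{s-1}$. Let $\mathcal W_s$ consist of those that are reduced call sets.
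3. Output $C(W)$ for every $W$ in some $\mathcal W_s$.

The algorithm finds every reduced call set $W$ of size at most $r$. To see this, rank each $w\in W$ by the least number of parts of an occurrence having $w$ as a part. An occurrence attaining this number ends in $w$, and its other parts have smaller rank. Removing a word of largest rank therefore leaves a reduced call set, and induction applies.

By Lemma 2, the output is sound and is complete for hypotheses with at most $r$ calls. For $r=\infty$, successively deleting clauses that subsume other remaining clauses gives the MaxSHs. No entailment test or term size bound is needed. Step 2 takes polynomial time per set found. Our bounds concern the number of clauses; an individual lgg may be long.

*Example 1.* Let $B=\{nat(0)\}$ and $E=nat(s^k(0))$. A nonempty call set consists of one path whose length $d$ divides $k$, and it is reduced if $d<k$. So *IECS* outputs one clause for each divisor of $k$, with $C(\emptyset)$ corresponding to $d=k$. For $d<k$, the clause is subsumed by $nat(s^d(X))\leftarrow nat(X)$.

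### 4.1 Linear self recursive case

**Theorem 1.** $M_1(n)=\Theta(n/\log n)$. *The lower bound holds for $B=\{p(a)\}$.*

**Proof**

[Lower bound] Apply Lemma 5 to $P=\{ww: w\in\{0,1\}^L\}$ and the $2^L$ singletons $\{w\}$. Here $N=O(L2^L)$. Take the largest $L$ for which the term has size at most $n$.

[Upper bound] If $\{w\}$ is a reduced call set, then $w^k$ is a leaf for some $k\ge2$. We count the words with this property.

Let $\sigma\ge2$ be the number of letters. Put $d=\lfloor(\log_\sigma n)/8\rfloor$, and assume that $n$ is large enough that $d\ge1$. Call $w$ *regular* if $w=w_0\alpha$, where $|\alpha|\le d$ and $w_0$ is a prefix of $y^\infty=yyy\cdots$ for some $y$ with $1\le|y|\le d$. Every word of length at most $2d$ is regular.

To each irregular $w$, assign the $d$ longest prefixes of $ww$, all of which are nodes. Suppose that a node $z$ is assigned to distinct words $w,w'$ with $|w|\le|w'|$. Then
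$$|w'|<2|w'|-d<|z|\le2|w|.$$
Both words are prefixes of $z$, so $\delta=|w'|-|w|$ satisfies $0<\delta<d/2$. The word $z$ has periods $|w|$ and $|w'|$. Therefore
$$z[i]=z[i+|w'|]=z[i+\delta]\qquad(1\le i\le|z|-|w'|).$$
So the prefix of $w$ of length $|z|-|w|>|w|-d$ has period $\delta$, contradicting irregularity. Hence there are at most $n/d$ irregular words.

For regular words, there are at most $(2\sigma^d)^2\le4n^{1/4}$ choices of $(y,\alpha)$. Fix one. Then $w$ is determined by its length, so at most $\sqrt n+2d$ words have length at most $\sqrt n+2d$. For a longer $w$, let $j$ be the length of the longest common prefix of $ww$ and $y^\infty$. We have $j\ge|w|-d\ge|y|$, so $w$ begins with $y$. There are two cases.

- Suppose that $j\ge|w|+d$. Then $y^\infty$ begins with $wy$. Its suffix after $w$ has period $|y|$ and begins with $y$, so it equals $y^\infty$. Thus $w^\infty=y^\infty$, and $w^k$ is the unique leaf that is a prefix of $y^\infty$. The word $w$ is determined by $k$, and $k<\sqrt n$.
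- Suppose that $j<|w|+d$. Then more than $\sqrt n$ prefixes of $ww$ are longer than $j$. Each is a node whose longest common prefix with $y^\infty$ has length exactly $j$. So $j$ takes at most $\sqrt n$ values, and each value allows at most $2d$ lengths $|w|$.

There are therefore $O(n^{3/4}\log n)$ regular words, and the total is $O(n/\log n)$. □

### 4.2 Non-linear cases

*Example 2.* Let $B=\{p(a)\}$. For $1\le i\le m$, let $t_i$ be the tuple of $2m$ constants with $b$ in place $m+i$ and $a$ elsewhere. Let
$$t=\langle t_1,\dots,t_m,a,\dots,a\rangle,$$
also with $2m$ components. Its size is $4m^2+2m-1$. For $S\subseteq\{1,\dots,m\}$, put
$$H_S=\ p(\langle X_1,\dots,X_m,e_1,\dots,e_m\rangle)\leftarrow\bigwedge_{i\in S}p(X_i),$$
where $e_i$ is a new variable if $i\in S$, and is $a$ otherwise. This clause derives $p(t_i)$ for each $i\in S$, and then $p(t)$.

No two of these clauses subsume the same sound clause $C$. Suppose that $H_S$ and $H_{S'}$ did, with $i\in S'\setminus S$. Lemma 4 gives $B\wedge C\models p(t_i)$, and hence $B\wedge H_S\models p(t_i)$. But $p(t_i)$ is not an instance of the head of $H_S$.

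This example also bears on Section 4.2 of [5]. There, the number of added recursive literals is limited to the number of negative literals of the same predicate in the bottom clause. Here that number is one, so each resulting clause has at most one body atom other than $p(a)$, and its head generalizes $E$. Since the $t_i$ are distinct, $H_S$ subsumes no such clause when $|S|\ge2$. As many as $m=\sqrt n/2-O(1)$ calls are needed.

**Theorem 2.** $M_2(n)=\Theta(n\log n)$, *and $M_r(n)=\Theta(n^{r/2})$ for every fixed $r\ge3$. The lower bounds hold for $B=\{p(a)\}$.*

**Proof**

[Lower bound for $r\ge3$] Example 2 gives $\mu_r\ge\binom mr$ with a term of size $O(m^2)$.

[Lower bound for $r=2$] Let $I=\{0,1\}$ and $J=\{2,3\}$, and let $L$ be a positive multiple of 4. Let $\mathcal W$ consist of the pairs $\{x,y\}$ with
$$x\in I^iJ^j,\qquad y\in J^{L-j}I^{L-i},\qquad L/4\le i,j\le3L/4 .$$
There are at least $(L/2)^2\,4^L$ pairs. Let $P$ contain, for each pair, the four words
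$$\begin{aligned}
xy&\in I^iJ^LI^{L-i}, &\qquad xx&\in I^iJ^jI^iJ^j,\\
yx&\in J^{L-j}I^LJ^j, & yy&\in J^{L-j}I^{L-i}J^{L-j}I^{L-i}.
\end{aligned}$$
Each word of $P$ has at least three maximal blocks over $I$ or $J$, and its first two blocks determine its length. So $P$ is prefix-free.

The words $xy$ and $yx$ follow at most $2L$ block patterns, each of which contributes fewer than $2\cdot4^L$ prefixes. There are $O(L^22^{3L/2})$ squares, each of length at most $3L$. Thus $N=O(L4^L)$.

It remains to check condition 2 of Lemma 5 for two pairs $\{x,y\}$ and $\{x',y'\}$. The word $xx'$ begins with a block over $I$, and its second block is shorter than $L$. So the only word of $P$ of which it can be a prefix is $xx$, and then $x'\preceq x$. If $x'x$ is also a prefix of a word of $P$, then $x=x'$. The same argument applies to $y$ and $y'$. Lemma 5 now gives $\mu_2=\Omega(L^24^L)$ with a term of size $O(L4^L)$.

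[Upper bound: mixed sets] By Theorem 1, it suffices to count the reduced call sets $W$ of each exact size $r\ge2$. Call $W$ *mixed* if some occurrence has two distinct parts. By Lemma 3, a mixed set has a terminal occurrence $v$ with $|A(v)|\ge2$.

The node $v$ determines two words of $W$, say the lexicographically first two in $A(v)$. The other $r-2$ words form a clique of $G_v$. For $r=2$ or $r\ge4$, there are consequently at most $n\cdot n^{(r-2)/2}=n^{r/2}$ mixed sets.

Let $r=3$. At most $n$ sets have a terminal occurrence with three distinct parts. For each other mixed set, choose a terminal $v$ with $|A(v)|=2$, and write $W=A(v)\cup\{z\}$. If $\lambda(v)\le\sqrt n$, then $z\in K_v$ has at most $\sqrt n$ values. This accounts for at most $n^{3/2}$ sets.

If $\lambda(v)>\sqrt n$, choose also a terminal occurrence $v'$ with $z\in A(v')$. There are at most $2n$ possible pairs $(v',z)$. Fix one. Distinct sets $W$ then have distinct two-element sets $A(v)\subseteq K_{v'}$. By $(*)$ applied to $K_{v'}$, their nodes $v$ are pairwise incomparable. The subtrees at these nodes are disjoint, so there are at most $\sqrt n$ of them. Altogether there are $O(n^{3/2})$ mixed sets.

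[Upper bound: unmixed sets] If $W$ is not mixed, every occurrence is a power of one word of $W$. Since $W$ is reduced, every $x\in W$ is itself an occurrence. For distinct $x,y\in W$, the node $xy$ is a leaf.

For a node $x$, define
$$\Phi(x)=\sum_{x'\preceq x}\frac1{\lambda(x')},\qquad g(x)=\lambda(x)\Phi(x).$$
Let $Y\subseteq T$ be prefix-free with $xY\subseteq T$, and let $\overline Y$ be the set of prefixes of words of $Y$. Then
$$\sum_{y\in Y}g(y)=\sum_{y'\in\overline Y}\frac1{\lambda(y')}\sum_{y\in Y,\ y\succeq y'}\lambda(y)\ \le\ |\overline Y|\ \le\ \lambda(x).\tag{1}$$
The first inequality holds because the subtrees at the members of $Y$ are disjoint. The second holds because $x\overline Y\subseteq T$.

Assign each unmixed $W$ to a word $x\in W$ that minimizes $g$. Its other words belong to
$$Y_x=\{y\in T\cap K_x: g(y)\ge g(x)\}.$$
By (1), $|Y_x|\le\lambda(x)/g(x)=1/\Phi(x)$. These other words also form a clique of $G_x$, as we see by taking $u$ empty in Definition 6. Put $c=n$ if $r=2$, and $c=\sqrt n$ if $r\ge3$. By Lemma 3, the number of sets assigned to $x$ is at most $\psi(\Phi(x))$, where
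$$\psi(s)=\min(1/s,\ c)^{r-1}.$$

Along the path to any node $z$, the value of $\Phi$ increases by $1/\lambda(x)$ at each node $x$, and it never exceeds $n$. Since $\psi$ is nonincreasing,
$$\sum_{x\in T}\psi(\Phi(x))=\sum_{z\in T}\ \sum_{x\preceq z}\frac{\psi(\Phi(x))}{\lambda(x)}\ \le\ n\int_0^n\psi(s)\,ds .$$
The integral equals $1+2\ln n$ for $r=2$, and is at most $2n^{(r-2)/2}$ for $r\ge3$. This proves both upper bounds. □

### 4.3 Unrestricted case

**Theorem 3.** *Every flat problem has a MaxSHs, with at most $n^22^{\sqrt\ell}$ members. For*
$$B_0=\{p(a),\ q(a,a),\ q(a,b),\ q(b,a)\}$$
*and every large $\ell$, there is an example over $f,a,b$ with at most $\ell$ leaves whose MaxSHs has at least $2^{\sqrt\ell-O(\ell^{1/4})}$ members.*

*Hence $M_\infty(n)=2^{\Theta(\sqrt n)}$. If all function symbols have arity at most two, then*
$$\log_2M_\infty(n)=(1+o(1))\sqrt{n/2}.$$

**Proof**

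[Upper bound] By Lemma 3, each nonempty reduced call set is a clique of $G_v$ for one of the $n-\ell$ inner nodes $v$. So there are at most $1+(n-\ell)\ell\,2^{\sqrt\ell}\le n^22^{\sqrt\ell}$ reduced call sets. Apply Lemma 2.

[Lower bound] Example 2 already gives $2^{\sqrt n/2-O(1)}$ for $B=\{p(a)\}$. We sharpen the constant by shortening the second half of each tuple.

Let $d$ be least with $\binom d2\ge m$. Choose distinct two-element subsets $\{\alpha_i,\beta_i\}$ of $\{1,\dots,d\}$ for $1\le i\le m$. Let $t_i$ be the tuple of $m+d$ constants with $b$ in places $m+\alpha_i$ and $m+\beta_i$, and $a$ elsewhere. Let $t=\langle t_1,\dots,t_m,a,\dots,a\rangle$, with $m+d$ components. For $S\subseteq\{1,\dots,m\}$, put
$$H_S=\ p(\langle X_1,\dots,X_m,Y_1,\dots,Y_d\rangle)\leftarrow\bigwedge_{i\in S}p(X_i)\wedge\bigwedge_{i\notin S}q(Y_{\alpha_i},Y_{\beta_i}).$$
Since $q(b,b)\notin B_0$, this clause derives $p(t_i)$ exactly when $i\in S$. It then derives $p(t)$. As in Example 2, no two of the $2^m$ clauses subsume the same sound clause.

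The term has $m(m+d)+d\le(m+d)^2$ leaves, and $d=O(\sqrt m)$. We may therefore take $m=\sqrt\ell-O(\ell^{1/4})$. Finally, $\ell\le(n+1)/2$ when all arities are at most two, with equality for terms over $f,a,b$. □

The hypotheses used in these lower bounds have no variables outside the head. Their terms are smaller than the example, and they prove it with two levels of recursion. Bounds on variable depth and term size, as imposed in [5], do not exclude them.

**Remark.** The upper bounds extend to some non-flat facts if we restrict the hypotheses. Let $B$ be any finite set of ground atoms, and call $s$ a *base term* if $p(s)\in B$. Suppose that no base term is a proper subterm of another. Admit only hypotheses in which each body atom $p(s)$ either belongs to $B$ or has $s$ as a proper subterm of the head argument, and count the atoms of the second kind as calls.

Delete from $T$ all nodes strictly below a base term. For a hypothesis with a call, the argument of every derivable $p$-atom contains a base term, so it is not a proper subterm of one. The induction in Lemma 1 therefore stays in the pruned tree, and the leaves that it reaches carry base terms. The set $W$ of paths of the calls is prefix-free, because $vW$ consists of leaves for a longest inner $v\in W^*$. Each $\theta_o$ maps the hypothesis directly into $D_o$. Thus Lemma 2 remains true, and the counting is unchanged.

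## 5 Comparison with mutual recursion

Section 5 of [5] treats self recursion as a special case of mutual recursion. We show that the larger class needs far more clauses.

In this section, $B$ is a definite program whose least model contains only flat atoms, and in which $p$ heads no clause other than ground facts. A predicate is *recursive* if it is $p$ or depends on $p$ through clauses of $B$. A hypothesis is *linear* if at most one of its body literals has a recursive predicate.

**Theorem 4.** *For each such $B$ and each example of size $n$, some set of $2^{2^{O(n)}}$ clauses is complete for the linear hypotheses. For one fixed such $B$, there are examples of size at most $n$ for which every such set has $2^{2^{\Omega(n)}}$ members.*

**Proof**

[Upper bound] Let $M_0$ be the least model of $B$, which is finite. Let $H$ be sound and linear. Its head generalizes $E$. Its body has an instance in $M_0$, and is therefore flat.

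Let $F$ consist of the head and the recursive literal, if there is one, and let $\Gamma$ be the rest of the body. Up to renaming, there are $2^{O(n\log n)}$ possibilities for $F$, each with $O(n)$ variables. Let $V$ be the set of variables shared by $F$ and $\Gamma$. Let $R$ be the nonempty set of substitutions $\rho$ of constants for $V$ such that $\Gamma\rho$ has an instance in $M_0$.

For $\rho\in R$, add all atoms of $M_0$ to the body of $F\rho$. The hypothesis $H$ subsumes each resulting clause, and hence their lgg. Adding $H$ to $B$ does not change the extensions of the non-recursive predicates. So these clauses can replace every use of $H$ in a derivation of $E$, and their lgg is sound. It depends only on $(F,V,R)$, for which there are $2^{2^{O(n)}}$ choices.

[Lower bound] Write $0$ and $[\,]$ for $a$, write $1$ for $b$, and write $s(N)$ for $f(a,N)$. Use list notation with $[U|V]=f(U,V)$. Let $B$ consist of the four facts of the truth table of $nand$, together with
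$$\begin{aligned}
&q([\,]).\\
&q([\langle s(N),V\rangle|Z])\leftarrow q([\langle N,[0|V]\rangle,\langle N,[1|V]\rangle|Z]).\\
&q([\langle 0,V\rangle|Z])\leftarrow p(\langle Z,[0|V]\rangle).\\
&q([\langle 0,V\rangle|Z])\leftarrow p(\langle Z,[1|V]\rangle).
\end{aligned}$$
Its least model consists of its five facts. For $m\ge1$, let
$$E_m=p(\langle\,[\langle s^m(0),[\,]\rangle],\ [0,\dots,0]\,\rangle),$$
where the last list has $m+1$ entries. This example has size $O(m)$.

For a conjunction $\Gamma$ of $nand$ atoms not containing $Z$, put
$$H(\Gamma)=\ p(\langle Z,[Y,X_1,\dots,X_m]\rangle)\leftarrow q(Z)\wedge\Gamma .$$
Let $R_\Gamma\subseteq\{0,1\}^{m+1}$ be the relation that $\Gamma$ defines on $(Y,X_1,\dots,X_m)$, with its other variables existentially quantified.

Let $V$ be a bit list of length $m-k$, and let $Z$ be ground. We claim that, in the least model of $B\wedge H(\Gamma)$, the atom $q([\langle s^k(0),V\rangle|Z])$ holds exactly when

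- $q(Z)$ holds, and
- for every bit list $x$ of length $m$ ending in $V$, there is a bit $y$ with $(y,x)\in R_\Gamma$.

For $k=0$, this follows from the last two rules and $H(\Gamma)$. For $k>0$, only the rule containing $s(N)$ applies, and we use the claim for $k-1$ twice. Consequently $H(\Gamma)$ is sound exactly when $R_\Gamma$ contains the zero vector and every $x\in\{0,1\}^m$ has some $y$ with $(y,x)\in R_\Gamma$.

For each Boolean function $\varphi$ of $m$ variables with $\varphi(0,\dots,0)=0$, a circuit of $nand$ gates gives a conjunction $\Gamma_\varphi$ defining $Y=\varphi(X_1,\dots,X_m)$. Each $H(\Gamma_\varphi)$ is sound and linear.

Suppose that $H(\Gamma_\varphi)$ and $H(\Gamma_{\varphi'})$ subsume the same sound clause. The two substitutions agree on the head variables. So $H(\Gamma_\varphi\wedge\Gamma_{\varphi'})$, with the local variables renamed apart, subsumes that clause too and is sound. This forces $\varphi=\varphi'$. At least $2^{2^m-1}$ clauses are therefore needed. □

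For each of its clause schemata, *AIELMR* forms at most one clause from each choice of a bounded number of terms of polynomial size. Theorem 4 shows that no procedure of this form, with a fixed finite set of schemata, is complete for all linear mutually recursive hypotheses. The proofs in this construction have exponential length. The conclusion thus concerns the setting of [5] when the modes and the bounds on depth and resolution steps admit these hypotheses.

## 6 Conclusion

We determined the worst-case size of a sound and complete set of clauses for self recursion, assuming a unary target predicate and function-free ground background facts. The orders are $n/\log n$ for one call, $n\log n$ for two, $n^{r/2}$ for $r\ge3$, and $2^{\Theta(\sqrt n)}$ without a restriction. The algorithm *IECS* attains them. In this setting, the exponential enumeration of [5] can be replaced by a much smaller one, but no polynomial number of clauses suffices for unrestricted hypotheses. For linear mutual recursion without bounds on proof length or variable depth, even exponentially many clauses do not suffice.

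We have not determined the orders for target predicates with several arguments, or for base terms nested inside one another. For the single fact $p(a)$ and terms over $f,a,b$, the constant multiplying $\sqrt n$ in the exponent also remains open; our bounds place it between $1/2$ and $1/\sqrt2$.

## References

1. Aha, D.W., Lapointe, S., Ling, C.X. and Matwin, S. Inverting Implication with Small Training Sets, Proc. of the European Conference on Machine Learning, Springer, 1994.
2. Cohen, W.W. Pac-Learning Recursive Logic Programs: Efficient Algorithms, Journal of Artificial Intelligence Research, Vol.2, 501-539, 1995.
3. Fine, N.J. and Wilf, H.S. Uniqueness Theorems for Periodic Functions, Proc. of the American Mathematical Society, Vol.16, 109-114, 1965. (The comparison of two periods in the proof of Theorem 1 is a standard argument of this kind.)
4. Furukawa, K. On the Completion of the Most Specific Hypothesis Computation in Inverse Entailment for Mutual Recursion, Proc. of Discovery Science 1998, Lecture Notes in Artificial Intelligence 1532, Springer, 1998.
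5. Furukawa, K. and Ozaki, T. On the Completion of Inverse Entailment for Mutual Recursion and its Application to Self Recursion, Work-in-Progress Reports of the Tenth International Conference on Inductive Logic Programming, 2000.
6. Idestam-Almquist, P. Generalization under Implication by Recursive Anti-Unification, Proc. of the Tenth International Conference on Machine Learning, 1993.
7. Lapointe, S. and Matwin, S. Sub-Unification: A Tool for Efficient Induction of Recursive Programs, Proc. of the Ninth International Conference on Machine Learning, 1992.
8. Lloyd, J.W. Foundations of Logic Programming, second edition, Springer, 1987.
9. Muggleton, S. Inverse Entailment and Progol, New Generation Computing, Vol.13, 245-286, 1995.
10. Muggleton, S. Completing Inverse Entailment, Proc. of the Eighth International Conference on Inductive Logic Programming, Lecture Notes in Artificial Intelligence 1446, Springer, 1998.
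11. Plotkin, G.D. A Note on Inductive Generalization, Machine Intelligence, Vol.5, 153-163, 1970.
12. ten Cate, B., Dalmau, V., Funk, M. and Lutz, C. Extremal Fitting Problems for Conjunctive Queries, Proc. of the 42nd Symposium on Principles of Database Systems, ACM, 2023.
13. Wood, D.R. On the Maximum Number of Cliques in a Graph, Graphs and Combinatorics, Vol.23, 337-352, 2007.
14. Yamamoto, A. Which Hypotheses Can Be Found with Inverse Entailment? Proc. of the Seventh International Workshop on Inductive Logic Programming, Lecture Notes in Artificial Intelligence 1297, Springer, 296-308, 1997.
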